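# Damping Thresholds for the Number of Switching Times in Optimal Interception with Exponential Acceleration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the bounded optimal guidance law of a linearized ground-to-air engagement can enter and leave saturation. Nahum and Shaferman proved that at most two switching times occur, under conditions that cover zero-order and first-order missile dynamics and exclude every all-pole model of higher order. Here, the two-switch property is proved for stable all-pole dynamics of arbitrary order and every log-convex acceleration bound, including the exponential bound, provided that all damping ratios are at least $\sqrt3/2$. If there is only one complex pole pair, a sharp damping threshold between $0.26$ and $0.29$ suffices. For exponential bounds, the paper also determines exactly when a damping floor and a limit on the number of zeros bound the number of switching times independently of the order. Without zeros, this happens if and only if the floor exceeds $1/\sqrt2$. When up to $m\ge1$ zeros are allowed, it happens only if all poles are required to be real, and the maximum is then $2m+2$.

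## I. Introduction

A ground-to-air interceptor loses maneuverability as it climbs, so the bound on its acceleration command changes during the engagement. The optimal command consists of saturated and unsaturated arcs, and the guidance law must locate the transitions between them at every step. The number of these transitions determines the form of the law and the way it can be computed.

The Optimal Guidance Law of Cottrell [1] minimizes a quadratic combination of miss distance and control effort without an acceleration bound. Rusnak and Meir [2, 3] added a constant hard bound and also treated high-order missile dynamics.

Nahum and Shaferman [4] derived the Bounded Optimal Guidance Law (BOGL) for time-varying bounds. Their derivation rests on a proposition that guarantees at most two switching times. It requires a nonnegative third derivative of the bound and a nonpositive third derivative of the magnitude of the missile's ramp response. The latter condition holds for an ideal missile and for a single lag, but fails as soon as a second pole is added. Their physical bound is exponential in the time-to-go, and they approximate it by a polynomial.

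Azaryahu and Shaferman [5] later treated a constant bound together with a terminal intercept-angle requirement. Their law is formulated for arbitrary linear dynamics, but the arc sequence is not known in advance, and candidate sequences are solved and then checked. They note that higher-order dynamics may produce more saturated arcs.

Classical tools are available when all poles are real. Real lags diminish variation [6] and preserve log-concavity [7], and Grussler and Sepulchre [8] studied systems with log-concave impulse responses. These tools do not cover underdamped missiles, whose impulse response can change sign infinitely often. Convolution kernels with complex poles have been studied in connection with inversion formulas [9].

This paper bounds the number of switching times for missile dynamics of arbitrary order, including underdamped dynamics. The central result is that the *ramp* response of an all-pole system is strictly log-concave whenever all damping ratios are at least $\sqrt3/2$, however many poles there are and however their frequencies are spread. This extends the two-switch property of [4] to all such missiles, for every log-convex bound. For exponential bounds, the damping floor $1/\sqrt2$ is shown to be the exact threshold for an order-independent bound on the number of switching times of all-pole missiles. The corresponding question for missiles with zeros is also settled.

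Two known ideas enter the proofs. Talbot's contour for Laplace inversion [10] serves as a barrier for a steepest-descent path. The construction at damping $1/\sqrt2$ uses an Airy limit of the kind known for convolution powers of sign-changing functions [11].

Sections II and III recall the model and the guidance problem. Section IV states the results, Sec. V describes how they are used to compute the command, and Sec. VI concludes. Appendix A proves the log-concavity of the ramp response, and Appendices B and C prove the two theorems.

## II. Model Derivation

The linearized engagement of [4] is used throughout. The relative displacement $y$ normal to the initial line of sight satisfies

$$\ddot y=K_Ta_T-K_Ma_M \tag{1}$$

where $K_T$ and $K_M\ne0$ are constant projection coefficients, and the future target acceleration $a_T$ is known. The missile acceleration $a_M$ follows the command $u$ through a real, proper, stable transfer function

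$$G(s)=\frac{P(s)}{\prod_{j=1}^n(s+\lambda_j)},\qquad \operatorname{Re}\lambda_j>0,\qquad P\not\equiv0,\qquad \deg P\le n \tag{2}$$

The *damping ratio* of the pole $-\lambda_j$ is $\operatorname{Re}\lambda_j/|\lambda_j|$, so real poles have damping ratio one. The missile is *all-pole* if $P$ is constant, and this constant is then taken to be positive. The ramp response is

$$g=\mathscr L^{-1}\left[G(s)/s^2\right],\qquad g(0)=0 \tag{3}$$

The current time-to-go is $t_{go}=t_f-t$, and $\xi\in[0,t_{go}]$ denotes the time-to-go at later instants. The command must satisfy $|u(\xi)|\le u_{\max}(\xi)$, where $u_{\max}$ is continuous and positive. A constant climb rate in an exponential atmosphere gives the *exponential bound*

$$u_{\max}(\xi)=Ae^{\beta\xi},\qquad A>0,\quad\beta\ge0 \tag{4}$$

A bound is *log-convex* if $\log u_{\max}$ is convex. Exponential bounds and their sums are examples.

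## III. Guidance Problem Formulation and Order Reduction

Let $Z$ be the Zero-Effort Miss (ZEM). The terminal projection in [4] reduces the guidance problem to

$$\min_{|u|\le u_{\max}}\ \frac\alpha2Z^2(t_f)+\frac12\int_0^{t_{go}}u^2(\xi)\,d\xi,\qquad Z(t_f)=Z(t)-K_M\int_0^{t_{go}}g(\xi)u(\xi)\,d\xi \tag{5}$$

where $\alpha>0$. The influence function $\varphi$ of [4] equals $-K_Mg$.

## IV. Bounded Optimal Guidance Laws of Arbitrary Order

### A. The Optimal Controller

Problem (5) is strictly convex, so the minimum principle characterizes its unique solution. As in [4], this solution is

$$\bar u^*(\xi)=\operatorname{sign}[K_MZ(t)]\;u_{\max}(\xi)\operatorname{sat}\left[\frac{\kappa g(\xi)}{u_{\max}(\xi)}\right],\qquad \kappa=\alpha|K_M\bar Z(t_f)| \tag{6}$$

where $\bar Z(t_f)$ is the optimal terminal ZEM and sat is the projection onto $[-1,1]$. Substitution into Eq. (5) gives

$$|Z(t)|=\frac{\kappa}{\alpha|K_M|}+|K_M|\int_0^{t_{go}}|g|\min\{u_{\max},\kappa|g|\}\,d\xi \tag{7}$$

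The right-hand side increases continuously and strictly from zero to infinity with $\kappa$. Hence $Z(t)$ determines $\kappa$, and every $\kappa>0$ occurs for some initial condition.

### B. The Switching Times-to-Go

Following [4], the switching times-to-go are the distinct roots in $[0,t_{go}]$ of

$$\ell(\xi)=u_{\max}(\xi)-\kappa|g(\xi)| \tag{8}$$

The upper bounds below count all roots, including tangencies. The lower bounds are obtained from sign changes of $\ell$, which are actual transitions between arcs.

One constant is needed to state the first result. Define

$$E(k,x)=2\cosh kx-2\cos x-(1+k^2)\,x\sin x \tag{9}$$

Let $k_*$ be the least $k\ge0$ such that $E(k,x)\ge0$ for all $x>0$, and set $\zeta_*=k_*/\sqrt{1+k_*^2}$. Appendix B shows that $\zeta_*$ is well defined and that $0.26<\zeta_*<0.29$.

**Theorem 1.** *Let the missile be all-pole and of any order. For every $t_{go}$, $\alpha$, and initial condition, there are at most two switching times in each of the following cases.*

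*(a) Every pole has damping ratio at least $\sqrt3/2$, and $u_{\max}$ is log-convex.*

*(b) There is exactly one pair of nonreal poles, counted with multiplicity, its damping ratio is at least $\zeta_*$, and $u_{\max}$ is log-convex.*

*(c) All poles are real, and $u_{\max}$ is a polynomial with nonnegative coefficients.*

*The constant in (b) is sharp. Every second-order all-pole missile with damping ratio below $\zeta_*$ has at least four switching times in some engagement with an exponential bound.*

For example, case (b) covers a second-order airframe with damping ratio $0.3$ in series with any number of real lags.

**Remark 1.** The proposition of [4] assumes $|g|'''\le0$ and $u_{\max}'''\ge0$. For an all-pole missile of order $n\ge2$, the Taylor series of $g$ starts with a positive multiple of $\xi^{n+1}$. Thus $g>0$ and $g'''>0$ on some interval $(0,T]$, and the first assumption fails.

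The class of bounds must also change at these orders. Let $p$ be smooth, equal to one on $[0,T/2]$, and have many sign changes in $(T/2,T)$. For small $\varepsilon>0$, the bound $u_{\max}=g+\varepsilon p$ is positive and satisfies $u_{\max}'''\ge0$ on $[0,T]$, yet $\ell=\varepsilon p$ when $\kappa=1$. The classes of bounds in [4] and in Theorem 1 are not nested, but the physical bound (4) belongs to both.

### C. The Largest Possible Number of Switching Times

For $0<\zeta\le1$ and an integer $m\ge0$, let $N(\zeta,m)$ be the supremum of the number of switching times over:

- all missiles (2), of any order, with $\deg P\le m$ and all damping ratios at least $\zeta$;
- all exponential bounds (4), horizons, weights, and initial conditions.

**Theorem 2.**

*(a) $N(\zeta,0)$ is finite if and only if $\zeta>1/\sqrt2$. It equals $2$ for $\zeta\ge\sqrt3/2$.*

*(b) For $m\ge1$, $N(\zeta,m)$ is finite if and only if $\zeta=1$, and $N(1,m)=2m+2$.*

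The zeros in (b) may be complex or non-minimum-phase.

**Remark 2.** Finitely many strict sign alternations of $\ell$ survive a small change of the poles. The construction in Appendix C.3 therefore also shows that $N(\zeta,0)\to\infty$ as $\zeta\downarrow1/\sqrt2$. Consequently, the infimum of the values of $\zeta$ with $N(\zeta,0)=2$ lies in $(1/\sqrt2,\sqrt3/2]$. Its exact value is not determined here. Between these two thresholds, the finite bound is obtained by compactness and is not explicit.

**Remark 3.** With a constant projection coefficient, the unsaturated intercept-angle command of [5] has the form $c_1g+c_2g'$. For strictly proper $G$, this is the ramp response of $(c_1+c_2s)G(s)$. If $G$ has real poles and $m$ zeros, the count for constant bounds in Appendix C.1 gives at most $2m+3$ switching times for that law, at any order.

## V. Algorithm Implementation

In every case of Theorem 1, the proof shows that $g/u_{\max}$ increases strictly up to a point $\xi_p\in(0,t_{go}]$ and decreases strictly after it. This point does not depend on $\kappa$. If $\kappa g(\xi_p)\le u_{\max}(\xi_p)$, the unbounded command is optimal. Otherwise, there is a single saturated arc with endpoints $\xi_1<\xi_p\le\xi_2$, where $\xi_2=t_{go}$ if the missile is already saturated. Equation (7) then becomes

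$$|\bar Z(t_f)|=\frac{|Z(t)|-|K_M|\int_{\xi_1}^{\xi_2}g\,u_{\max}\,d\xi}{1+\alpha K_M^2\left(\int_0^{\xi_1}g^2\,d\xi+\int_{\xi_2}^{t_{go}}g^2\,d\xi\right)} \tag{10}$$

This is the terminal-ZEM formula of [4], which is thus valid for all the missiles and bounds in Theorem 1.

For a given $\kappa$, each switching time can be found by bisection on its side of $\xi_p$. The value of $\kappa$ can be found by bisection of Eq. (7) on $[0,\alpha|K_MZ(t)|]$. For the bound (4), the integrands are exponential polynomials, so the integrals are elementary and no polynomial fit is needed.

## VI. Conclusions

In the linearized engagement with a log-convex acceleration bound, the BOGL has at most one saturated arc for all-pole missiles of any order whose damping ratios are at least $\sqrt3/2$. With a single complex pair, the sharp requirement is a damping ratio of at least $\zeta_*$. For exponential bounds, a damping floor limits the number of switching times of all-pole missiles uniformly in the order exactly when it exceeds $1/\sqrt2$. Once zeros are allowed, no floor below one suffices. The exact damping floor for two switching times at all orders remains open.

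## Appendix A: Log-Concavity of the Ramp Response

Auxiliary symbols in the appendices are local to the proof in which they appear.

**Proposition 1.** *If $G$ is all-pole and all damping ratios are at least $\sqrt3/2$, then $g>0$ and $(\log g)''<0$ on $(0,\infty)$.*

For $n=0$, $g$ is a positive multiple of $\xi$ and the claim is immediate. Assume $n\ge1$. The proof follows the steepest-descent path of the inversion integral up to the ray $\arg s=2\pi/3$, and then shows that the integral along this ray cannot change the relevant signs.

### A.1 Normalization

The function

$$\Xi(\sigma)=\frac1\sigma+\sum_j\frac1{\sigma+\lambda_j} \tag{A1}$$

is real and continuous for $\sigma>0$, with limits $\infty$ at zero and $0$ at infinity. Fix $\xi>0$ and choose $\sigma$ with $\Xi(\sigma)=\xi$. A change of the time unit preserves both the hypothesis and the claim, so we may assume $\sigma=1$. Define

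$$W(s)=\frac{e^{s\xi}G(s)}s,\qquad B(s)=\sum_j\frac1{(1+\lambda_j)(s+\lambda_j)}$$

Since $\xi=\Xi(1)$,

$$\frac{W'(s)}{W(s)}=(s-1)\left[\frac1s+B(s)\right] \tag{A2}$$

Write $s=x+iy$ and $\vartheta=\arg s$. The function $W$ is analytic and nonzero for $s\ne0$ and $|\vartheta|\le2\pi/3$.

### A.2 The Argument of $B$

**Lemma 1.** *For $0<\vartheta\le2\pi/3$, we have $B(s)\neq0$ and $-\vartheta<\arg B(s)\le\pi/18$. If also $x\ge0$, then $\arg B(s)\le0$.*

*Proof.* Both ranges describe convex cones of aperture less than $\pi$. It therefore suffices to treat each real pole and each conjugate pair separately. A real pole contributes a term with argument in $(-\vartheta,0)$.

For a pair $\lambda=p\pm iq$, the damping condition reads $q^2\le p^2/3$. Set

$$d=\frac{q^2}{1+p},\qquad\mu=p-d,\qquad C=d^2+q^2,\qquad w=s+\mu$$

Then $0\le d\le p/3$, so $\mu\ge2p/3$ and $C\le4p^2/9\le\mu^2$. The pair contributes

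$$\frac{2(1+p)}{|1+\lambda|^2}\cdot\frac1M,\qquad M=\frac{(s+p)^2+q^2}{s+\mu}=w+2d+\frac Cw$$

First,

$$\operatorname{Im}(\bar sM)=-y\left[\mu+2d+\frac{C(2x+\mu)}{|w|^2}\right]<0 \tag{A3}$$

This is clear if $2x+\mu\ge0$. Otherwise $x<0$ and $|s|\ge2|x|$, so

$$\mu|w|^2+C(2x+\mu)\ge\mu\left[|w|^2+\mu(2x+\mu)\right]\ge\mu\left[(2x+\mu)^2+\mu^2\right]>0$$

Next, $\operatorname{Im}M=y(|w|^2-C)/|w|^2$. If $|w|^2\ge C$, this and Eq. (A3) give $0\le\arg M<\vartheta$. This case includes every $s$ with $x\ge0$.

Finally, suppose $|w|^2<C$, and put $\rho=|s|/\mu$. Since $-x\le|s|/2$,

$$0<\mu^2-|w|^2\le\mu^2\rho(1-\rho)$$

Hence $\rho<1$, $|w|^2\ge3\mu^2/4$, and $\operatorname{Re}w\ge\mu/2$. It follows that $\operatorname{Re}M>0$ and

$$0<\frac{-\operatorname{Im}M}{\operatorname{Re}M}\le\frac y{\operatorname{Re}w}\cdot\frac{\mu^2-|w|^2}{\mu^2+|w|^2}\le\frac87\rho^2(1-\rho)\le\frac{32}{189}<\tan\frac\pi{18}$$

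Thus $0<\arg(1/M)<\pi/18$ in this case. ∎

By Lemma 1, $0<\arg(sB)\le13\pi/18$. Therefore

$$\operatorname{Im}(sB)>0,\qquad|1+sB|\ge\sin\frac{13\pi}{18}>0.76\qquad(0<\vartheta\le2\pi/3) \tag{A4}$$

### A.3 The Steepest-Descent Path

Let $H=\operatorname{Im}\log W$, using the branch that vanishes on the positive real axis:

$$H=\xi y-\vartheta-\sum_j\arg(s+\lambda_j),\qquad-\frac\pi6\le\arg(s+\lambda_j)\le\frac{2\pi}3 \tag{A5}$$

On the half-line $x=1$, $y>0$, Eq. (A2) and Lemma 1 give $\partial H/\partial y=-y\operatorname{Im}(1/s+B)>0$. Hence $H>0$ there.

Now consider Talbot's curve $s=\vartheta\cot\vartheta+i\vartheta$, $0<\vartheta\le2\pi/3$, which starts at $s=1$. Along it,

$$L=\log(e^s/s)=\vartheta\cot\vartheta+\log(\sin\vartheta/\vartheta)$$

is real and strictly decreasing. Equations (A2) and (A4) give $dH=\operatorname{Im}(sB)\,dL<0$. Hence $H<0$ on this curve.

The point $s=1$ is a simple saddle, because $(\log W)''(1)=1+\sum_j(1+\lambda_j)^{-2}>0$. Near it, the set $H=0$ in the upper half-plane is a single arc, along which $W$ is positive and decreasing. By the two sign statements, this arc starts between Talbot's curve and the line $x=1$.

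Continue the arc by $ds/d\tau=-W/W'$, so that $W=W(1)e^{-\tau}$. Equation (A4) excludes critical points with $0<\vartheta\le2\pi/3$. Since $H=0$ along the path, it cannot meet either barrier. Thus, as long as $\vartheta\le2\pi/3$,

$$y\ge\vartheta,\qquad x\le1 \tag{A6}$$

By Eq. (A5), $y$ is bounded on the path. The path therefore stays in a compact set on which $|W|$ is bounded below. It cannot approach $s=1$ again, because $W$ decreases. Since $W=W(1)e^{-\tau}$, it must reach the ray $\vartheta=2\pi/3$ at a finite $\tau$.

Let $s_1=re^{2\pi i/3}$ be the first such point, and let $\Gamma$ be the path from $1$ to $s_1$. Equation (A6) gives

$$r\ge\frac{4\pi}{3\sqrt3}>2.4$$

Let $s_0$ be the last point of $\Gamma$ on the imaginary axis. Between $s_0$ and $s_1$ we have $|s-1|\ge|s|$, so $|W'/W|\ge0.76$ by Eqs. (A2) and (A4). This part of $\Gamma$ has length at least $r/2$, and $\log W$ is real and decreasing along it. Hence

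$$W(s_0)\ge e^{0.38r}\,W(s_1) \tag{A7}$$

### A.4 Decay Along the Ray

For $s=\rho e^{2\pi i/3}$ with $\rho\ge r$,

$$\frac d{d\rho}\log|W|=-\frac12-\frac1\rho+\operatorname{Re}\left[e^{2\pi i/3}(s-1)B(s)\right]$$

Here $120^\circ\le\arg(s-1)\le140^\circ$, because $\sqrt3\rho/(\rho+2)>0.94>\tan40^\circ$. By Lemma 1, the expression in brackets has argument between $120^\circ$ and $270^\circ$. Its real part is therefore nonpositive, and

$$|W(s)|\le W(s_1)\,\frac r\rho\,e^{-(\rho-r)/2}$$

Since $|s-1|^2=\rho^2+\rho+1$, it follows that

$$\left|\int_{\rm ray}\frac Ws\,ds\right|\le\frac2rW(s_1) \tag{A8}$$

$$\left|\int_{\rm ray}\frac{(s-1)^2}sW\,ds\right|\le W(s_1)\,r\int_r^\infty\left(1+\frac1\rho+\frac2{\rho^2}\right)e^{-(\rho-r)/2}d\rho=(2r+2)W(s_1) \tag{A9}$$

### A.5 Proof of Proposition 1

Deform the Laplace inversion contour to $\Gamma$, the ray from $s_1$ to infinity, and their mirror images. All poles remain on the left. Thus

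$$g^{(k)}(\xi)=\frac1\pi\operatorname{Im}\int_{\Gamma\cup\,\rm ray}s^{k-1}W(s)\,ds,\qquad k=0,1,2 \tag{A10}$$

On $\Gamma$, $W$ is real and $-dW$ is a positive measure. Integration by parts and Eq. (A8) give

$$\pi g(\xi)\ge\int_\Gamma W\,d\vartheta-\frac2rW(s_1)\ge\left(\frac{2\pi}3-\frac2r\right)W(s_1)>0$$

Next, define $Q=y(2-x)-\vartheta$, so that $dQ=-\operatorname{Im}[(s-1)^2ds/s]$ and $Q(1)=0$. By Eq. (A6), $Q\ge y(1-x)\ge0$ on $\Gamma$, and $Q\ge\pi/2$ between $s_0$ and $s_1$. Hence

$$\int_\Gamma W\,dQ=Q(s_1)W(s_1)+\int_\Gamma Q\,(-dW)\ge Q(s_1)W(s_1)+\frac\pi2\left[W(s_0)-W(s_1)\right]$$

Combining this with Eqs. (A7), (A9), and (A10) yields

$$-\frac{\pi\,(g''-2g'+g)(\xi)}{W(s_1)}\ge\frac{\sqrt3}4r^2+\sqrt3\,r-\frac{2\pi}3+\frac\pi2\left(e^{0.38r}-1\right)-2r-2$$

The right-hand side is increasing for $r\ge2.4$. At $r=2.4$ it exceeds $4.55+2.33-6.8>0$. Therefore $g''-2g'+g<0$ at $\xi$, and

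$$(\log g)''=\frac{g''-2g'+g}g-\left(\frac{g'}g-1\right)^2<0$$

Since $\xi>0$ was arbitrary, the proposition follows. ∎

## Appendix B: Proof of Theorem 1

The case $\kappa=0$ has no switching times, so assume $\kappa>0$. Note that $\ell(0)>0$.

### B.1 Case (a)

By Proposition 1, $\log(\kappa g/u_{\max})$ is strictly concave on $(0,t_{go}]$. It therefore has at most two zeros, and these are the roots of $\ell$.

### B.2 Case (b) and Its Sharpness

First let $G=1/(s^2+2\zeta s+1)$ with $0<\zeta<1$. This represents every underdamped second-order all-pole missile up to gain and time scale. With $\zeta=\cos\theta$ and $\omega=\sin\theta$,

$$g=\xi-2\zeta+\frac{e^{-\zeta\xi}}\omega\sin(\omega\xi+2\theta),\qquad g'=1-\frac{e^{-\zeta\xi}}\omega\sin(\omega\xi+\theta),\qquad g''=\frac{e^{-\zeta\xi}}\omega\sin\omega\xi$$

The local minima of $g'$ in $(0,\infty)$ have the values $1-e^{-2\pi j\zeta/\omega}$, $j\ge1$. Hence $g'$ and $g$ are positive there. Direct substitution gives

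$$e^{\zeta\xi}\left(g'^2-gg''\right)=2\cosh\zeta\xi-2\cos\omega\xi-\frac\xi\omega\sin\omega\xi=E\left(\frac\zeta\omega,\omega\xi\right) \tag{B1}$$

For $k,x>0$, we have $\partial E/\partial k=2x(\sinh kx-k\sin x)>0$. The set of $k$ with $E(k,\cdot)\ge0$ is thus a closed half-line, provided it is nonempty. It does not contain $0.27$, since $E(0.27,7.5)<-0.5$. It contains $0.3$, by the following three estimates.

- On $(0,2\pi]$, we have $2\cosh kx-2\ge k^2x\sin x$, and
$$2-2\cos x-x\sin x=4\sin\tfrac x2\left(\sin\tfrac x2-\tfrac x2\cos\tfrac x2\right)\ge0$$
- On $[2\pi,7]$, the function $2\cos x+1.09x\sin x$ is increasing and below $6.6$, while $2\cosh0.3x>6.7$.
- On $[7,\infty)$, the same function is at most $\sqrt{4+(1.09x)^2}$. This majorant is below $7.9$ at $x=7$ and has slope at most $1.09$. The function $2\cosh0.3x$ exceeds $8.2$ at $x=7$ and has slope above $2.4$.

Hence $0.27<k_*\le0.3$, which gives $0.26<\zeta_*<0.29$. By Eq. (B1), $g$ is log-concave exactly when $\zeta\ge\zeta_*$.

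Suppose $\zeta\ge\zeta_*$. Each additional real pole convolves $g$ with the log-concave function $e^{-\lambda\xi}\mathbf 1_{\xi\ge0}$, and a convolution of log-concave functions is log-concave [7]. For the resulting ramp response, $\log g$ is concave and analytic. It is not affine, because $g(0)=0$, so it is strictly concave. The argument of B.1 now applies.

Suppose instead that $\zeta<\zeta_*$. Choose $\xi_0$ with $(\log g)''(\xi_0)>0$, and set $\beta=g'(\xi_0)/g(\xi_0)>0$. Then $e^{-\beta\xi}g$ has a positive strict local minimum at $\xi_0$ and tends to zero at both ends of $(0,\infty)$. It crosses a level slightly above this minimum at least four times. Taking this level as $A/\kappa$, with a long enough horizon, proves sharpness.

### B.3 Case (c)

The Laplace transform of $\xi g'$ is $-(G/s)'=(G/s^2)\left[1+\sum_js/(s+\lambda_j)\right]$. Extending $g$ by zero to negative arguments, we obtain

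$$\frac{\xi g'(\xi)}{g(\xi)}=n+1-\sum_j\lambda_j\int_0^\infty e^{-\lambda_j\eta}\,\frac{g(\xi-\eta)}{g(\xi)}\,d\eta$$

By log-concavity, $g(\xi-\eta)/g(\xi)$ is nondecreasing in $\xi$ for each $\eta$. Thus $\xi g'/g$ is nonincreasing.

A constant bound is covered by case (a). Otherwise, write $u_{\max}=\sum_ib_i\xi^i$, where $b_0>0$ and at least one other coefficient is positive. The derivative of $\xi u_{\max}'/u_{\max}$ with respect to $\log\xi$ is the variance of $i$ under weights proportional to $b_i\xi^i$, which is positive. Hence $\log(\kappa g/u_{\max})$ is a strictly concave function of $\log\xi$ and has at most two zeros. ∎

## Appendix C: Proof of Theorem 2

### C.1 Real Poles

The following lemma is a form of the classical variation-diminishing property [6].

**Lemma 2.** *Let $R\not\equiv0$ be a real polynomial of degree $d$, and let $\mu_1,\dots,\mu_q$ be real, with $q>d$. Then $\mathscr L^{-1}[R(s)/\prod_j(s+\mu_j)]$ has at most $d$ distinct zeros in $(0,\infty)$.*

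*Proof.* For $q=d+1$, the function is a nonzero solution of a constant-coefficient equation of order $d+1$ with real characteristic roots. It therefore has at most $d$ real zeros. A further factor $1/(s+\mu)$ replaces $f$ by $\tilde f$, where $(e^{\mu\xi}\tilde f)'=e^{\mu\xi}f$ and $\tilde f(0)=0$. By Rolle's theorem, this does not increase the number of positive zeros. ∎

Let all poles be real, let $\deg P\le m$, and set $v=e^{-\beta\xi}g$. The switching times solve $|v|=A/\kappa$. The transform of $g'-\beta g$ is $(s-\beta)G/s^2$.

If $\beta>0$, Lemma 2 gives at most $m+1$ critical points of $v$, and hence at most $m+2$ intervals of strict monotonicity. Since $v$ vanishes at zero and at infinity, the first and last intervals contain at most one switching time each. Every other interval contains at most two. The total is at most $2m+2$.

If $\beta=0$, a factor $s$ cancels, so there are at most $m$ critical points. The total is then at most $2m+1$.

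For equality, take $G=(1-s)^m/(1+s)^m$, and let $g_0$ be the ramp response of $(1+s)^{-m}$. Then

$$g=(-1)^me^\xi\,\frac{d^m}{d\xi^m}\left(e^{-\xi}g_0\right)$$

The derivatives of $e^{-\xi}g_0$ of orders below $m$ vanish at zero and at infinity. By Rolle's theorem, $g$ has at least $m$ positive zeros. For $\beta>0$, the function $|v|$ therefore crosses every sufficiently small positive level at least $2m+2$ times.

Thus $N(1,m)=2m+2$ for all $m\ge0$. Together with Theorem 1(a), this also gives $N(\zeta,0)=2$ for $\zeta\ge\sqrt3/2$.

### C.2 One Zero and a Complex Pair

Let $0<\zeta<1$, and let $g_0$ be the second-order ramp response in B.2. Choose

$$G=\frac{s+\varepsilon}{s^2+2\zeta s+1},\qquad u_{\max}=e^{\varepsilon\xi},\qquad\kappa=1$$

As $\varepsilon\downarrow0$, the function $\ell=e^{\varepsilon\xi}-g_0'-\varepsilon g_0$ converges pointwise to $1-g_0'$, which changes sign infinitely often. Any finite number of these sign changes persists for small $\varepsilon$. Hence $N(\zeta,m)=\infty$ for $m\ge1$, and Theorem 2(b) is proved.

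### C.3 All-Pole Missiles with $\zeta\le1/\sqrt2$

Consider $G_n=(1+\sqrt2s+s^2)^{-n}$, whose poles have damping ratio $1/\sqrt2$. Let $g_n$ be its ramp response. We have

$$\log(1+\sqrt2s+s^2)=\sqrt2s-\frac{\sqrt2}3s^3+O(s^4),\qquad|G_n(i\omega)|^2=(1+\omega^4)^{-n}\le1$$

Set $c_n=(\sqrt2n)^{1/3}$ and substitute $s=z/c_n$ in the inversion integral. Integrate along the imaginary axis, with the segment $[-i,i]$ replaced by the right unit semicircle. Dominated convergence gives, for each real $x$,

$$\frac{g_n(\sqrt2n+c_nx)}{c_n}\longrightarrow R(x)=\frac1{2\pi i}\int\frac{e^{xz+z^3/3}}{z^2}\,dz \tag{C1}$$

Shifting the contour to $\operatorname{Re}z=1$ shows that $R'(-\infty)=0$ and $R''=w$, where $w(x)=\operatorname{Ai}(-x)$. The following properties of the Airy function are standard [12]: $w''=-xw$, $\int_{-\infty}^\infty w\,dx=1$, and, as $x\to\infty$,

$$w=\pi^{-1/2}x^{-1/4}\left[\cos\chi(x)+o(1)\right],\qquad w'=O(x^{1/4}),\qquad\chi(x)=\tfrac23x^{3/2}-\tfrac\pi4$$

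The differential equation gives

$$\left(-\frac wx+\frac{2w'}{x^3}+\frac{8w}{x^4}\right)''=w-\frac{40w'}{x^5}+\frac{160w}{x^6}=w+O(x^{-19/4})$$

Integrating twice and using $R'(\infty)=1$, we obtain a constant $b$ such that

$$R(x)=x+b-\pi^{-1/2}x^{-5/4}\left[\cos\chi(x)+o(1)\right] \tag{C2}$$

For large $x_0$, let $U(x)=(x_0+b)\exp[(x-x_0)/(x_0+b)]$. On the interval $|x-x_0|\le x_0^{-1/4}$,

$$U(x)-(x+b)=O(x_0^{-3/2})=o(x_0^{-5/4})$$

Across this interval, $\chi$ increases by $(2+o(1))x_0^{1/4}$. By Eq. (C2), $R$ is positive there, and the number of sign changes of $U-R$ tends to infinity with $x_0$.

Fix $x_0$ and finitely many points at which the signs alternate. By Eq. (C1), for large $n$ the same alternation holds for $\ell$, with $\kappa=1$ and the exponential bound $u_{\max}(\xi)=c_nU\big((\xi-\sqrt2n)/c_n\big)$. Hence $N(\zeta,0)=\infty$ for every $\zeta\le1/\sqrt2$.

### C.4 All-Pole Missiles with $\zeta>1/\sqrt2$

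Put $c=2\zeta^2-1>0$. All constants below depend only on $\zeta$. For a function $f$, define

$$\mathcal Df=f\,(f'^2-ff'')$$

It suffices to bound the number of distinct positive zeros of $\mathcal Dg$ by a constant $n_0$. Indeed, on each interval between these zeros, $\log|g|-\beta\xi$ is strictly convex or strictly concave. Each such interval contains at most two switching times, so $N(\zeta,0)\le3n_0+2$.

**Step 1: A normalized family.** The function $\Xi$ in Eq. (A1) is a decreasing bijection of $(0,\infty)$, because $\operatorname{Re}(\sigma+\lambda_j)^{-2}>0$. For $\sigma>0$, define

$$a_j=\frac\sigma{\sigma+\lambda_j},\qquad V(\sigma)=\sum_j|a_j|^2,\qquad\Psi(z)=\prod_j\frac{e^{a_jz}}{1+a_jz}$$

Then $|a_j|\le1$, $|\arg a_j|\le\arccos\zeta$, and $\operatorname{Re}a_j^2\ge c|a_j|^2$. The function $V$ is nondecreasing, and $V(2\sigma)\le4V(\sigma)$.

The $a_j$ are real or occur in conjugate pairs. Concavity of the logarithm therefore gives

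$$|\Psi(i\omega)|^2=\prod_j|1+\omega^2a_j^2|^{-1}\le\prod_j(1+c\omega^2|a_j|^2)^{-1}\le(1+c\omega^2)^{-V} \tag{C3}$$

There is also a constant $\delta\in(0,\pi/12]$ such that

$$|\Psi(z)|\le1\qquad\text{for }\ \pi/2\le|\arg z|\le\pi/2+\delta \tag{C4}$$

To see this, write $\Psi^2$ as a product of factors $e^{(a+\bar a)z}/[(1+az)(1+\bar az)]$. By scaling $z$, it suffices to bound one such factor with $|a|=1$. For small $|z|$, its log-modulus is $\operatorname{Re}(a^2)\operatorname{Re}(z^2)+O(|z|^3)\le0$. For $|z|\ge2$, the bound is immediate. In the remaining compact range of $|z|$, the modulus is strictly below one on the imaginary axis. Continuity then gives a value of $\delta$ that works for all admissible $a$.

For $x>-1$, set $f_\sigma(x)=\sigma e^{-\sigma\xi}g(\xi)/G(\sigma)$, where $\xi=\Xi(\sigma)+x/\sigma$. Substituting $s=\sigma(1+z)$ in the inversion integral gives

$$f_\sigma(x)=\frac1{2\pi i}\int\frac{e^{(1+x)z}\,\Psi(z)}{(1+z)^2}\,dz \tag{C5}$$

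The contour is the imaginary axis. By Eq. (C4), it may be replaced by the pair of rays $\mathcal C=\{\arg z=\pm(\pi/2+\delta)\}$. Thus all the functions $f_\sigma$ extend analytically to $\Omega=\{|\arg(1+x)|<\delta\}$. Moreover, pointwise convergence of $\Psi$ on $\mathcal C$ implies uniform convergence of $f_\sigma$ on $\Omega$.

Call $\sigma$ *exceptional* if $\mathcal Dg(\Xi(\sigma))=0$, or equivalently $\mathcal Df_\sigma(0)=0$. In the sequences below, both the missile and $\sigma$ may vary.

**Step 2: There is a constant $V_0$ such that $V(\sigma)\le V_0$ for every exceptional $\sigma$.** Consider any sequence with $V\to\infty$, and put $\nu=\sum_ja_j^2\in[cV,V]$. Taylor expansion gives $\Psi(i\omega/\sqrt\nu)\to e^{-\omega^2/2}$. For $V\ge4$, Eq. (C3) bounds the modulus of this function by $(1+c\omega^2/4)^{-2}$. Dominated convergence in Eq. (C5) yields

$$\nu^{1/2}f_\sigma(0)\to(2\pi)^{-1/2},\qquad\nu^{3/2}f_\sigma''(0)\to-(2\pi)^{-1/2}$$

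Hence $\mathcal Df_\sigma(0)>0$ eventually, which proves the claim.

**Step 3: There is a constant $\varepsilon>0$ such that $V(2\sigma)-V(\sigma)\ge\varepsilon$ for every exceptional $\sigma$.** With $w_j=\lambda_j/\sigma$,

$$V(2\sigma)-V(\sigma)=\sum_j\frac{4\operatorname{Re}w_j+3|w_j|^2}{|2+w_j|^2|1+w_j|^2}\ge\sum_j\frac{|w_j|}{2(1+|w_j|)^3}\ge\frac1{16}\sum_j\min\{|w_j|,|w_j|^{-2}\}$$

Suppose that this difference tends to zero along a sequence of exceptional values. The number $k$ of indices with $|w_j|\le1$ is at most $4V_0$, so it is constant along a subsequence. For these indices, $a_j\to1$. For the others, $\sum|a_j|^2\le\sum|w_j|^{-2}\to0$. Therefore $\Psi(z)\to[e^z/(1+z)]^k$, and on $\Omega$

$$f_\sigma(x)\to\frac{(x+k+1)^{k+1}e^{-(x+k+1)}}{(k+1)!}$$

At $x=0$, the limit is positive and its logarithm has second derivative $-1/(k+1)$. This contradicts $\mathcal Df_\sigma(0)=0$.

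**Step 4: A covering of the exceptional values.** Fix the missile. Take any finite set of exceptional values $\sigma_i$ that differ pairwise by a factor of at least two. The intervals $(\sigma_i,2\sigma_i)$ are disjoint, and $V(2\sigma_i)\le4V_0$. By Step 3, the set has at most $4V_0/\varepsilon$ elements.

Choose a maximal such set. All exceptional values are then covered by at most $4V_0/\varepsilon$ intervals $[\hat\sigma/4,\hat\sigma]$, where $\hat\sigma=2\sigma_i$ and $V(\hat\sigma)\le4V_0$. For $\sigma$ in such an interval, $|\sigma+\lambda_j|\ge|\hat\sigma+\lambda_j|/4$, so

$$0\le\hat\sigma\left[\Xi(\sigma)-\Xi(\hat\sigma)\right]\le3+3V(\hat\sigma)\le X,\qquad X=3+12V_0$$

It remains to bound the number of zeros of $\mathcal Df_{\hat\sigma}$ in $[0,X]$, uniformly over all missiles and all $\hat\sigma$ with $V(\hat\sigma)\le4V_0$.

**Step 5: The zeros in one interval.** Suppose that this number tends to infinity along a sequence. The entire functions $\Pi=1/\Psi$ satisfy $\Pi(0)=1$ and $|\Pi(z)|\le e^{2V_0|z|^2}$, because $|(1+u)e^{-u}|\le e^{|u|^2/2}$. By Montel's theorem, a subsequence converges to an entire function $\Pi_\infty$, and $|\Pi_\infty|\ge1$ on $\mathcal C$. The corresponding functions $f_{\hat\sigma}$ converge on $\Omega$ to

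$$f(x)=\frac1{2\pi i}\int_{\mathcal C}e^{xz}h(z)\,dz,\qquad h(z)=\frac{e^z}{(1+z)^2\,\Pi_\infty(z)}$$

Hurwitz's theorem forces $\mathcal Df\equiv0$. Thus $f(x)=be^{\gamma x}$, where $b=0$ is allowed. Taking the Laplace transform over $x>0$ gives, for large real $p$,

$$\frac b{p-\gamma}=\frac1{2\pi i}\int_{\mathcal C}\frac{h(z)}{p-z}\,dz$$

The integral also defines an analytic function $F(p)$ in the region to the left of $\mathcal C$. By the residue theorem, continuation of the last identity across $\mathcal C$ gives $b/(p-\gamma)=F(p)+h(p)$ in that region. However, the region contains $p=-1$, where $h$ has a pole of order at least two. This is a contradiction.

Steps 4 and 5 provide the constant $n_0$, so $N(\zeta,0)<\infty$. Together with C.1 and C.3, this proves Theorem 2(a). ∎
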